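\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\calS}{\mathcal S}
\newcommand{\calX}{\mathcal X}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Ridge-Regularized Hotelling Change-Point Tests over the Whole Ridge Path, for Arbitrary Dimension and Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

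\begin{document}
\maketitle

\begin{abstract}
The known joint null limits for ridge-regularized Hotelling-type (RHT) change-point scans require a finite ridge grid, a dimension proportional to the sample size, and a covariance matrix of bounded norm. We remove all three restrictions. After a bounded correction of the centering, the statistics indexed by all ridge values $\lambda\in(0,\infty)$ and all trimmed pairs of adjacent segments are jointly approximated by a weighted chi-square field. Its weights are explicit functions of the sample eigenvalues. The error is polynomially small in the sample size, uniformly over all dimensions and all covariance matrices. Four moments suffice, and the result fails for every entry distribution with infinite fourth moment. The finite-grid Gaussian limit is a special case. We also obtain a necessary and sufficient condition for the pivotal Gaussian limit, and valid calibration when the ridge value is chosen from the data.
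\end{abstract}

\section{Introduction}

Adding a multiple of the identity to a matrix before inverting it is a classical remedy for ill-conditioning; see Hoerl and Kennard \cite{hk}. Chen et al.\ \cite{chen} and Li et al.\ \cite{li2020} applied it to Hotelling's two-sample statistic when the dimension $p$ is proportional to the sample size $n$. The second paper also treats the statistic as a process over a compact interval of ridge values.

Li and Xu \cite{lixu} carried the idea to mean change-point detection. Zhao, Zhou and Feng \cite{zzf} combined the fixed-ridge scans by the Cauchy rule of Liu and Xie \cite{liuxie}. Their main theorem is a joint Gaussian limit over a finite deterministic ridge grid, under four moments, for the single-change scan or a finite multiple-change scan. The current version of \cite[Theorem~3.1]{lixu} gives a finite-grid limit for the full multiple-change scan, with an explicit kernel, under moments of all orders. Song, Wen and Feng \cite{swf} prove a finite-grid limit for a spatial-sign statistic and elliptical data. All three results assume $p/n\to\gamma\in(0,\infty)$ and a bounded, convergent population spectrum. Related results are those of Li \cite{li2026}, who treats the unregularized statistic for $\gamma<1$, and of Zhao and Feng \cite{zf}, who obtain a finite-grid weighted-bridge limit for functional data.

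These restrictions limit the choice of the ridge value $\lambda$. They exclude maximizing over $\lambda$ and letting $\lambda$ tend to zero or infinity. Growing and data-adaptive grids are raised as an open direction in \cite{zzf}. Moreover, no Gaussian limit can hold in full generality, as the case $p=1$ shows. For statistics without covariance normalization, approximation by Gaussian quadratic forms under general covariance was developed by Xu, Zhang and Wu \cite{xzw}, Wang and Xu \cite{wx} and Wu \cite{wu}. An RHT statistic also contains the inverse of a random matrix, which can be arbitrarily ill-conditioned when $\lambda$ is small.

We prove a single approximation that holds for all $\lambda>0$ simultaneously, for the full multiple-change scan, and for every dimension and covariance matrix. It covers fixed $p$, $p\gg n$, strong factors, and the hard edge where $p$ is close to $n$ and $\lambda\downarrow0$. It needs four moments, and we show that this is necessary.

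The proof uses no deterministic equivalents. Given the unordered sample, each statistic is a permutation quadratic form in the ridge hat matrix. We treat such forms by H\'ajek's representation of ranks \cite{hajek} and Lindeberg replacement, as in Rotar' \cite{rotar}. The main work is to show that the diagonal of the centered hat matrix is negligible \emph{relative to its Frobenius norm}, uniformly in $\lambda$, $p$ and the covariance. Near-equality of leverages in absolute terms is known in proportional regimes \cite{ay,dpr}. That is not enough here, because the Frobenius norm can be arbitrarily small. We compare each observation with blocks of polylogarithmically many others. A comparison of this kind was used by Rudelson and Vershynin \cite{rv} for eigenvector delocalization.

Section~2 defines the statistics and the reference field. Section~3 states the results, and Section~4 discusses their scope. The Appendix contains the proofs.

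\section{Problem formulation, ridge statistics and the reference field}

\subsection{Problem formulation and ridge statistics}

We use the model and scan of \cite{lixu,zzf}. The observations are
\[
X_j=\mu_j+\Sigma^{1/2}Z_j\in\R^p,\qquad j=1,\dots,n,
\]
and the null hypothesis is $H_0:\mu_1=\dots=\mu_n$. Let $S_n=n^{-1}\sum_j(X_j-\bar X)(X_j-\bar X)^T$. Fix $\varepsilon\in(0,1/2)$, take $n\ge2/\varepsilon$, and put
\[
\calS=\calS_{\rm mc}(\varepsilon)=\{(t_1,t_2,t_3)\in[0,1]^3:\ t_2-t_1\ge\varepsilon,\ t_3-t_2\ge\varepsilon\}.
\]
The single-change scan and the discretized scans are subsets of $\calS$. For $s\in\calS$, consider the segments $\lfloor nt_1\rfloor<j\le\lfloor nt_2\rfloor$ and $\lfloor nt_2\rfloor<j\le\lfloor nt_3\rfloor$, of lengths $n_1$ and $n_2$. Let $\bm\Delta(s)$ be the second segment mean minus the first, and set
\[
V_\lambda(s)=\frac{n_1n_2}{n_1+n_2}\,\bm\Delta(s)^T(S_n+\lambda\Id)^{-1}\bm\Delta(s).
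\]

Let $\alpha_1\ge\dots\ge\alpha_{n-1}\ge0$ be the nonzero eigenvalues of $S_n$, padded with zeros to length $n-1$. Define
\[
h_k(\lambda)=\frac{\alpha_k}{\alpha_k+\lambda},\quad
\df(\lambda)=\sum_{k=1}^{n-1}h_k(\lambda),\quad
\bar h(\lambda)=\frac{\df(\lambda)}{n-1},\quad
\sigma_\lambda^2=\sum_{k=1}^{n-1}\{h_k(\lambda)-\bar h(\lambda)\}^2 .
\]
With $\lambda^-=(1-1/n)\lambda$, the centering and scaling of \cite{lixu,zzf} can be written as $p\widehat\Theta_\lambda=\df(\lambda^-)$ and $p\widehat\Gamma_\lambda=2\sigma^2_{\lambda^-}$. Their statistic $D$ and our corrected version $D^*$ are
\[
D_\lambda(s)=\frac{V_\lambda(s)-\df(\lambda^-)}{\sqrt2\,\sigma_{\lambda^-}},
\qquad
D^*_\lambda(s)=\frac{V_\lambda(s)-n\bar h(\lambda)}{\sqrt2\,\sigma_\lambda}.
\]

\begin{remark}
The two centerings differ by at most one, and Theorem~\ref{thm:gauss} shows that the statistics are equivalent in the setting of \cite{zzf}. On the whole path a correction is unavoidable. If $\alpha_{n-1}>0$ and $\lambda\downarrow0$, then $V_\lambda(s)\to n$, $\df(\lambda^-)\to n-1$ and $\sigma_{\lambda^-}\to0$. Hence $D_\lambda(s)\to+\infty$ even under $H_0$. The sign of this bias agrees with the over-rejection reported in \cite{zzf} at the smallest ridge value when $p=2n$.
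\end{remark}

\subsection{The reference field}

Define the spectral weights
\[
a_k(\lambda)=\{h_k(\lambda)-\bar h(\lambda)\}/\sigma_\lambda,\qquad k=1,\dots,n-1 .
\]
They sum to zero and form a unit vector $a(\lambda)$. If all the $\alpha_k$ are equal, we set $a$, $D$ and $D^*$ to zero. This event has probability $O(1/n)$ under the assumption below.

As in \cite{lixu,zzf}, let $u_s=(t_3-t_2)^{-1}1_{[t_2,t_3)}-(t_2-t_1)^{-1}1_{[t_1,t_2)}$ and
\[
\kappa(s,r)=\int_0^1u_su_r,\qquad K_0(s,r)=\frac{\kappa(s,r)^2}{\kappa(s,s)\kappa(r,r)} .
\]
Let $B_1,B_2,\dots$ be independent Brownian bridges, independent of the data. The reference field is
\[
G^*_\lambda(s)=\frac1{\sqrt2}\sum_{k=1}^{n-1}a_k(\lambda)\{\xi_k(s)^2-1\},
\qquad
\xi_k(s)=\kappa(s,s)^{-1/2}\int_0^1u_s\,dB_k .
\]
Each $\xi_k(s)$ is standard normal. Given the data, $G^*$ is centered with covariance $a(\lambda)^Ta(\lambda')K_0(s,r)$, and it can be simulated from the sample eigenvalues alone.

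\section{Asymptotic validity}

\begin{assumption}[Four moments]\label{ass}
The vectors $Z_1,\dots,Z_n$ are independent and identically distributed. Their entries are independent, with mean zero, variance one and fourth moments at most a constant $\beta$. The dimension $p\ge1$ and the positive semidefinite matrix $\Sigma\ne0$ are arbitrary and may depend on $n$.
\end{assumption}

Identical distribution over time is part of the model in \cite{lixu} and is used in the truncation step of \cite{zzf}.

Let $\calX$ be the $\sigma$-field generated by the unordered sample. We compare the conditional laws of the two fields in the bounded Lipschitz distance
\[
d_n=\sup_\Phi\big|\E\{\Phi(D^*)\mid\calX\}-\E\{\Phi(G^*)\mid\calX\}\big| .
\]
The supremum is over all $\Phi:\ell^\infty((0,\infty)\times\calS)\to[-1,1]$ that are $1$-Lipschitz for the supremum norm. Since the comparison is conditional, it also applies to functionals that depend on $\calX$.

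\begin{theorem}[Whole-path joint RHT null approximation]\label{thm:main}
Let $c_*=1/3000$. There is a constant $C$, depending only on $\beta$ and $\varepsilon$, such that under Assumption~\ref{ass} and $H_0$,
\[
\Pbb(d_n>Cn^{-c_*})\le Cn^{-c_*}.
\]
\end{theorem}

The next theorem says when the reference field can be replaced by a Gaussian one.

\begin{theorem}[Gaussian limits]\label{thm:gauss}
Suppose Assumption~\ref{ass} and $H_0$ hold, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] Let $\widehat\lambda>0$ be $\calX$-measurable. Then $D^*_{\widehat\lambda}$ converges weakly in $\ell^\infty(\calS)$ to the centered Gaussian process with covariance $K_0$ if and only if $\max_k|a_k(\widehat\lambda)|\to0$ in probability.
\item[(ii)] Suppose the empirical law of $\alpha_1,\dots,\alpha_{n-1}$ converges weakly, in probability, to the law of a nonconstant variable $Y\in[0,\infty)$. Let $\Lambda\subset(0,\infty)$ be a compact interval. Then $\sup_{\Lambda\times\calS}|D-D^*|\to0$ in probability. Both fields converge weakly in $\ell^\infty(\Lambda\times\calS)$ to a continuous centered Gaussian field $G$ with covariance $\rho(\lambda,\lambda')K_0(s,r)$, where
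\[
\rho(\lambda,\lambda')=\operatorname{Corr}\{(Y+\lambda)^{-1},(Y+\lambda')^{-1}\}.
\]
\end{enumerate}
\end{theorem}

Suppose that $p/n\to\gamma\in(0,\infty)$, that $\|\Sigma\|_\op$ is bounded, and that the spectral distribution of $\Sigma$ tends to $H\ne\delta_0$. By the Mar\v cenko--Pastur theorem \cite[Theorem~1.1]{bz}, the hypothesis of (ii) holds, and $Y$ has the companion Mar\v cenko--Pastur law, whose variance is $\gamma\int\tau^2dH(\tau)>0$. Evaluating the field along a convergent finite grid therefore recovers \cite[Theorem~1]{zzf}. It also gives the limit in \cite[Theorem~3.1]{lixu} under four moments.

\begin{theorem}[Size validity]\label{thm:size}
Suppose Assumption~\ref{ass} and $H_0$ hold. Let $\zeta$ be uniform on $(0,1)$ and independent of everything else. For a real functional $\Phi$ and $b_n\ge0$, put
\[
\widehat F(x)=\Pbb\{\Phi(G^*)+b_n\zeta\le x\mid\calX\},\qquad
\widehat P=1-\widehat F\{\Phi(D^*)+b_n\zeta\}.
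\]
\begin{enumerate}
\item[(i)] Let $\Phi$ be $1$-Lipschitz, possibly depending measurably on $\calX$, and let $b_n=1/\log n$. Then, with $C$ depending only on $\beta$ and $\varepsilon$,
\[
\sup_{0<\alpha<1}|\Pbb(\widehat P\le\alpha)-\alpha|\le Cn^{-c_*}\log n .
\]
\item[(ii)] In the setting of Theorem~\ref{thm:gauss}(ii), let $\Phi$ be a fixed continuous functional on $\ell^\infty(\Lambda\times\calS)$ such that $\Phi(f+g)>\Phi(f)$ whenever $\inf g>0$. Let $b_n=0$. Then $\Pbb(\widehat P\le\alpha)\to\alpha$ for every $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

Part (i) applies to $\sup_{\lambda>0}\sup_{s\in\calS}D^*_\lambda(s)$, which needs no ridge tuning. It also applies to the maximum over any grid, of any size, chosen from the sample eigenvalues. The vanishing perturbation $b_n\zeta$ guards against near-atoms of the reference law. Part (ii) needs no perturbation. It applies to the maximum over $\Lambda$ and to the Cauchy statistic of \cite{zzf},
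\[
\sum_\ell w_\ell\tan\big[\pi\{F_{\calS}(\sup_sD^*_{\lambda_\ell}(s))-1/2\}\big],
\]
where the grid and the weights $w_\ell>0$ are fixed and $F_\calS$ is the distribution function of $\sup_sG_\lambda(s)$.

Finally, the moment condition cannot be weakened.

\begin{theorem}[Necessity of four moments]\label{thm:sharp}
Let the entries of the $Z_j$ be independent copies of a variable with mean zero, variance one and infinite fourth moment. There are dimensions $p_n$ such that, under $H_0$ with $\Sigma=\Id_{p_n}$, we have $\Pbb(d_n\ge1/100)\to1$ along even $n$.
\end{theorem}

\section{Discussion}

Under four moments, the sample eigenvalues determine the null law of the entire RHT field up to a polynomially small error. No regime for $p/n$ and no model for $\Sigma$ has to be chosen. The observable number $\max_k|a_k(\lambda)|$ shows whether the pivotal Gaussian calibration is appropriate at a given ridge value.

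The exponent $c_*$ has not been optimized and says nothing about accuracy at practical sample sizes. We report no simulations and make no claim about power. A permutation test is valid in finite samples under our assumptions, and Theorem~\ref{thm:main} identifies its reference distribution. Natural next questions are the optimal rate, vanishing trimming, and serial dependence.

\appendix
\section{Proofs}

We work under $H_0$ and take the common mean to be zero. Except in the proof of Theorem~\ref{thm:sharp}, Assumption~\ref{ass} is in force. Constants $c,C>0$, deterministic factors $n^{o(1)}$, and the threshold beyond which $n$ is large depend only on $\beta$ and $\varepsilon$. We may assume that $n$ is large. An event has \emph{overwhelming probability} if its complement has probability $O(n^{-q})$ for every $q$, with the same uniformity.

Let $X=(X_1,\dots,X_n)$, $P=\Id-n^{-1}\one\one^T$ and $K=n^{-1}PX^TXP$. The eigenvalues of $K$ on $\one^\perp$ are the $\alpha_k$. Put
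\[
H_\lambda=K(K+\lambda\Id)^{-1},\quad R_\lambda=P-H_\lambda,\quad r_k=1-h_k,\quad \nu=\sum_kr_k,\quad \bar r=1-\bar h,
\]
\[
A_\lambda=(H_\lambda-\bar hP)/\sigma_\lambda=-(R_\lambda-\bar rP)/\sigma_\lambda ,
\]
with $A_\lambda=0$ if all $\alpha_k$ are equal. These matrices have common eigenvectors, $A_\lambda\one=0$, and the eigenvalues of $A_\lambda$ on $\one^\perp$ are the $a_k(\lambda)$. We write $\diag A$ for the vector of diagonal entries and $\|\cdot\|$ for the Euclidean norm. The vector $\sigma_\lambda\diag A_\lambda$ is $\diag H_\lambda$ centered at its mean entry. Hence
\begin{equation}\label{eq:center}
\sigma_\lambda\|\diag A_\lambda\|=\min_t\|\diag R_\lambda-t\one\| .
\end{equation}
Direct expansion, and the monotonicity of $h_k\in[0,1]$, give
\begin{equation}\label{eq:v}
v:=\frac{\df\cdot\,\nu}{n-1}=\sigma_\lambda^2+\sum_kh_kr_k,\qquad
\|h(\lambda)-h(\lambda')\|^2\le|\df(\lambda)-\df(\lambda')| .
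\end{equation}

We use three standard inequalities.
\begin{itemize}
\item \emph{Rosenthal.} For independent centered $y_i$ and $q\ge2$, $\E|\sum y_i|^q\le C_q\{(\sum\E y_i^2)^{q/2}+\sum\E|y_i|^q\}$.
\item \emph{Decoupling} \cite[Theorem~3.1.1]{dg}. For independent $U_i$ with an independent copy $(U_i')$ and $q\ge1$, $\|\sum_{i\ne j}f_{ij}(U_i,U_j)\|_{L^q}\le C\|\sum_{i\ne j}f_{ij}(U_i,U'_j)\|_{L^q}$.
\item \emph{Self-bounding functions} \cite[Theorem~6.12]{blm}. Let $f\ge0$ be a function of independent variables, and let $f_i$ not depend on the $i$th variable. If $0\le f-f_i\le1$ and $\sum_i(f-f_i)\le f$, then $\Pbb(|f-\E f|\ge t)\le2\exp\{-t^2/(2\E f+t)\}$.
\end{itemize}

\begin{lemma}[Geometry of the ridge path]\label{lem:path}
Suppose the $\alpha_k$ are not all equal. The limits $a(0)$ and $a(\infty)$ exist, and:
\begin{enumerate}
\item[(a)] $\|a(\lambda)-a(\lambda')\|\le4|\log(\lambda/\lambda')|$;
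\item[(b)] $\|a(\lambda)-a(\infty)\|\le C\sigma_\lambda/\bar r$ and $\|a(\lambda)-a(0)\|\le C\sigma_\lambda/\bar h$, so that $a(\lambda)$ is within $C\sigma_\lambda$ of one of the limits;
\item[(c)] for $0<\delta<1$, the path has a $\delta$-net with at most $C\delta^{-2}\log(n/\delta)$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
To standardize a vector means to center it and scale it to unit length. The limit $a(\infty)$ is the standardization of $(\alpha_k)$. The limit $a(0)$ is that of $(-1/\alpha_k)$ if $\alpha_{n-1}>0$, and that of $(1\{\alpha_k>0\})$ otherwise.

Suppose nonconstant vectors $x,y$ satisfy $y_k-y_l=be^{\theta_{kl}}(x_k-x_l)$ with $b>0$ and $|\theta_{kl}|\le\theta$. The squared norm of a centered vector is proportional to the sum of its squared pairwise differences. So the standardizations of $x$ and $y$ differ by at most $\min\{2(e^\theta-1),2\}\le4\theta$. Now
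\[
h_k-h_l=r_kr_l(\alpha_k-\alpha_l)/\lambda=\lambda h_kh_l(\alpha_l^{-1}-\alpha_k^{-1}),
\]
where the last form requires positive eigenvalues. The derivative of $\log(r_kr_l/\lambda)$ in $\log\lambda$ is $1-r_k-r_l\in[-1,1]$, which proves (a). If $\sigma_\lambda/\bar r\le1/2$, then $|\log(r_k/\bar r)|\le2\sigma_\lambda/\bar r$, which gives the first bound in (b). Otherwise that bound is trivial. The second bound is proved in the same way, since $\sigma_\lambda/\bar h\le1/2$ forces all $\alpha_k>0$.

For (c), the points with $\sigma_\lambda\le\delta$ lie in two balls of radius $C\delta$ by (b). Put $\omega=\log(\nu/\df)$, which increases with $\lambda$. By \eqref{eq:v},
\[
v=\frac{(n-1)e^\omega}{(1+e^\omega)^2}=\frac{d\nu}{d\omega},\qquad
\frac{d\omega}{d\log\lambda}=1-\frac{\sigma_\lambda^2}{v}.
\]
If $\sigma_\lambda>\delta$, then $v>\delta^2$ and $|\omega|\le\log(n/\delta^2)$. Cut this range of $\omega$ into intervals of length $\delta^2$. If $\sigma_\lambda^2\le v/2$ throughout an interval, then $\log\lambda$ varies by at most $2\delta^2$ there, and (a) applies. Otherwise choose $\lambda'$ in the interval with $\sigma_{\lambda'}^2>v(\lambda')/2$. Since $|d\log v/d\omega|\le1$, every $\lambda$ in the interval satisfies
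\[
\|h(\lambda)-h(\lambda')\|^2\le e\,v(\lambda')\delta^2\le2e\,\sigma_{\lambda'}^2\delta^2 .
\]
Thus $\|a(\lambda)-a(\lambda')\|\le C\delta$. Rescaling $\delta$ proves (c).
\end{proof}

\begin{lemma}[Quadratic forms]\label{lem:qf}
Let $z,z'$ be independent copies of $Z_1$, and let $M\succeq0$ and $b\in\R^p$ be deterministic. Then
\[
\operatorname{Var}(z^TMz)\le C\|M\|_F^2,\qquad \E(b^Tz)^4\le C\|b\|^4,\qquad \E(z^TMz')^4\le C\|M\|_F^4 .
\]
If $M\preceq\mu\Id$ with $\mu>0$, then $\Pbb(z^TMz<c\tr M)\le C\exp(-c\tr M/\mu)$.
\end{lemma}

\begin{proof}
The first two bounds follow by expansion, and the third follows from them by conditioning on $z'$.

For the last claim take $\mu=1$. Let $x_0=\beta^{-3/4}$ and $\psi(x)=\min\{|x|,(x_0-|x|)_+\}$. By Taylor expansion, the characteristic function $\varphi_j$ of the $j$th entry satisfies $|\varphi_j(x)|\le\exp\{-\psi(x)^2/4\}$ for all $x$. Let $g\sim N(0,M)$ and $f=\{\sum_j\psi(g_j)^2\}^{1/2}$. Then
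\[
\E e^{-z^TMz/2}=\E\prod_j\varphi_j(g_j)\le\E e^{-f^2/4}.
\]
Since $M_{jj}\le1$ and $\psi(x)=|x|$ for $|x|\le x_0/2$, we have $\E f^2\ge c\tr M$. Also $f$ is a $1$-Lipschitz function of a standard normal vector. Thus $(\E f)^2\ge c\tr M-1$, and Gaussian concentration gives $\E e^{-f^2/4}\le Ce^{-c\tr M}$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}[Blocks of the residual matrix]\label{lem:block}
Fix $\lambda\in(0,\infty)$ and write $R=R_\lambda$. Let $I\subset\{1,\dots,n\}$ have size $m\in[\log^4n,\log^{50}n]$, and put $\ell=\lfloor\sqrt m\rfloor$. There are random numbers $T,T_0,F>0$ and a symmetric matrix $W$ such that
\[
Q:=(R_{II})^{-1}=T(P_{II})^{-1}+FW,\qquad \E W_{jj}^2\le C,\qquad \E W_{jl}^4\le C\quad(j\ne l).
\]
With overwhelming probability the following statements hold.
\begin{enumerate}
\item[(B1)] $y^TQy\ge cT_0$ whenever $y_l=1$ and $\sum_{j\ne l}|y_j|\le m^{-2}$ for some $l\in I$.
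\item[(B2)] $y^TQy\le m^3T_0\|y\|^2$ on a subspace of $\R^I$ of codimension at most $2\ell$.
\item[(B3)] At least $cm$ disjoint pairs $(j,l)$ of distinct indices satisfy $|W_{jl}|\ge1/2$ and $|W_{jj}|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale $\Sigma$ so that $n\lambda=1$. Then $R$ is the inverse of the quadratic form $\|w\|^2+\|Xw\|^2$ on $\one^\perp$. Hence $R_{II}$ is positive definite and
\[
y^TQy=\min\{\|w\|^2+\|Xw\|^2:\ w_I=y,\ \one^Tw=0\}.
\]
Let $J=I^c$, let $\bar z$ be the mean of the $Z_j$ over $J$, and let $X_J^\circ$ consist of the columns in $J$ centered at their mean. Write $w_J=-(\one^Ty)\one/(n-m)+w'$ with $w'\perp\one$, and minimize over $w'$. This gives
\[
Q=\Id+\frac{\one\one^T}{n-m}+(Z_I-\bar z\one^T)^TM(Z_I-\bar z\one^T),\qquad
M=\Sigma^{1/2}(\Id+X_J^\circ X_J^{\circ T})^{-1}\Sigma^{1/2},
\]
where $Z_I=(Z_j)_{j\in I}$. The first two terms sum to $(P_{II})^{-1}$.

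From now on condition on the observations in $J$. Put
\[
T=1+\tr M,\qquad b=\bar z^TM\bar z-\frac{\tr M}{n-m},\qquad F^2=\|M\|_F^2+2\|M\bar z\|^2+b^2 .
\]
Then $F>0$ and
\[
FW_{jl}=Z_j^TMZ_l-1\{j=l\}\tr M-(Z_j+Z_l)^TM\bar z+b .
\]
Lemma~\ref{lem:qf} gives the moment bounds, and $\E W_{jl}^2=1$ for $j\neq l$. By the Paley--Zygmund and Chebyshev inequalities, a given pair has the property in (B3) with probability at least $c$. Disjoint pairs are independent, so Hoeffding's inequality proves (B3).

Let $\mu$ be the $\ell$th largest eigenvalue of $M$, with $\mu=0$ if $p<\ell$. Obtain $M_0$ from $M$ by truncating its eigenvalues at $\mu$, and put $T_0=1+\tr M_0$. Then $M_0\preceq M$, $\tr M_0\ge\ell\mu$, and $M-M_0$ has rank less than $\ell$. Call $j\in I$ \emph{heavy} if $Z_j^TM_0Z_j>m^2\tr M_0$. These events are independent, each of probability at most $m^{-2}$. So there are at most $\ell/4$ heavy indices, except with probability $m^{-\ell/4}$.

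For (B2), require that $y$ vanish at the heavy indices, that $\one^Ty=0$, and that $(M-M_0)Z_Iy=0$. These are at most $2\ell$ linear conditions. Under them,
\[
y^TQy=\|y\|^2+\|M_0^{1/2}Z_Iy\|^2\le m^3T_0\|y\|^2 .
\]

If $\mu=0$, then $T_0=1$ and (B1) follows from $Q\succeq\Id$. Otherwise fix $l\in I$. Let $\Pi$ project onto the orthogonal complement of $M_0^{1/2}\bar z$ and the vectors $M_0^{1/2}Z_j$ with $j\ne l$ heavy. It is independent of $Z_l$. When there are at most $\ell/4$ such $j$,
\[
\tr(M_0^{1/2}\Pi M_0^{1/2})\ge\tr M_0-(\ell/4+1)\mu\ge\tfrac12\tr M_0\ge\tfrac12\ell\mu .
\]
By Lemma~\ref{lem:qf}, $\|\Pi M_0^{1/2}Z_l\|^2\ge c\tr M_0$ except with probability $Ce^{-c\ell}$. For $y$ as in (B1), the other columns contribute a vector of norm at most $m^{-1}(\tr M_0)^{1/2}$ to $\Pi M_0^{1/2}Z_Iy$. Therefore
\[
y^TQy\ge1+\|\Pi M_0^{1/2}Z_Iy\|^2\ge cT_0 .
\]
A union bound over $l$ completes the proof, since $\ell\ge\lfloor\log^2n\rfloor$.
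\end{proof}

\begin{lemma}[Leverages at one ridge value]\label{lem:one}
Let $L=2\lceil\log^4n\rceil^6$.
\begin{enumerate}
\item[(a)] For each $\lambda\in(0,\infty)$, $\max_i(R_\lambda)_{ii}\le L\bar r(\lambda)$ with overwhelming probability.
\item[(b)] For each $\lambda\in[0,\infty]$, $\Pbb(\|\diag A_\lambda\|>Ln^{-1/20})\le n^{-3/5+o(1)}$.
\end{enumerate}
Both bounds are uniform in $\lambda$.
\end{lemma}

\begin{proof}
We use the following counting principle. Suppose a property fails with probability at most $\vartheta$ for each block $I$ of size $m$. By Markov's inequality, with probability at least $1-10n\vartheta$, for every $i$ the property holds for at least nine tenths of the blocks containing $i$.

\emph{Part (a).} Take $m=\lceil\log^4n\rceil$. Let $I\ni i$ satisfy (B1) and (B2), and put $s_I=\sum_{j\in I\setminus\{i\}}R_{jj}$. The subspace in (B2) contains a unit vector $y$ with $y_i=0$. Thus
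\[
s_I\ge y^TR_{II}y\ge(y^TQy)^{-1}\ge(m^3T_0)^{-1}.
\]
Next let $y=R_{II}e_i/R_{ii}$. Then $y_i=1$ and $y^TQy=1/R_{ii}$. Since $R_{ij}^2\le R_{ii}R_{jj}$, we also have $\sum_{j\ne i}|y_j|\le(ms_I/R_{ii})^{1/2}$. If $R_{ii}>m^5s_I$, then (B1) applies and gives $R_{ii}\le C/T_0\le Cm^3s_I$, a contradiction. Hence $R_{ii}\le m^5s_I$. The average of $s_I$ over $I\ni i$ is at most $m\bar r$, so at least half of these blocks have $s_I\le2m\bar r$. The counting principle now proves (a).

\emph{Part (b).} It suffices to treat $\lambda\in(0,\infty)$, since the endpoints follow by Fatou's lemma. Write $\sigma=\sigma_\lambda$, assume $\sigma>0$, and work on the event in (a). If $\sigma>n^{11/20}\bar r$, then \eqref{eq:center} gives $\|\diag A_\lambda\|\le\sqrt nL\bar r/\sigma\le Ln^{-1/20}$. So assume $\sigma\le n^{11/20}\bar r$.

Take $m=L^2$. Call a block \emph{good} if it satisfies (B1)--(B3) and $\max_{j\ne l}|W_{jl}|\le n^{2/5}$. A block fails to be good with probability at most $n^{-8/5+o(1)}$. Outside an event of probability $n^{-3/5+o(1)}$, nine tenths of the blocks containing any given index are therefore good. Put
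\[
\eta=\frac{10m\sigma}{n\bar r},\qquad \eta_1=\eta+\frac1{n-1}\le n^{-9/20+o(1)} .
\]
Steps 1--3 below are deterministic.

\emph{Step 1: typical blocks.} Fix $i$. Let $R^{(i)}=R-Re_ie_i^TR/R_{ii}$, and let $P^{(i)}$ be the projection onto $\{\one,e_i\}^\perp$. The matrix $R^{(i)}$ is the inverse of the quadratic form of Lemma~\ref{lem:block} restricted to this subspace. Its $n-2$ eigenvalues there interlace the $r_k$. Match each of them with its neighbor among the $r_k$ on the side away from $\bar r$. This matching is injective, so
\[
\|R^{(i)}-\bar rP^{(i)}\|_F\le\sigma .
\]
Interlacing also gives $\tr R^{(i)}\ge(n-2)\bar r-\sigma\ge3n\bar r/4$. Since $R^{(i)}_{jj}\le L\bar r$, at least $n/(4L)$ indices have $R^{(i)}_{jj}\ge\bar r/2$.

For $I\ni i$ write $I'=I\setminus\{i\}$, $R'=R^{(i)}_{I'I'}$, $P'=P^{(i)}_{I'I'}$ and $E'=R'-\bar rP'$. Consider three properties:
\begin{enumerate}
\item[(T1)] $|E'_{jl}|\le\eta\bar r$ for all distinct $j,l\in I'$, and hence $|R'_{jl}|\le\eta_1\bar r$;
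\item[(T2)] some $l\in I'$ has $R'_{ll}\ge\bar r/2$;
\item[(T3)] a fixed median $t$ of $R_{11},\dots,R_{nn}$ lies between $\min_{j\in I}R_{jj}$ and $\max_{j\in I}R_{jj}$.
\end{enumerate}
The average of $\sum_{j\ne l}(E'_{jl})^2$ over $I\ni i$ is at most $m^2\sigma^2/n^2$. So (T1) fails for at most one hundredth of these blocks. Properties (T2) and (T3) fail for a fraction $o(1)$. At least half of the blocks containing $i$ are therefore good and satisfy (T1)--(T3). Fix such a block. By the Schur complement formula,
\begin{equation}\label{eq:schur}
(R')^{-1}=Q_{I'I'}=T(P')^{-1}+FW',\qquad (P')^{-1}=\Id+\frac{\one\one^T}{n-m},\qquad W'=W_{I'I'} .
\end{equation}

\emph{Step 2: few diagonal entries of $R'$ are small.} Take $l$ as in (T2), and let $y=R'e_l/R'_{ll}$, extended by $y_i=0$. Then $\sum_{j\ne l}|y_j|\le2m\eta_1\le m^{-2}$. By (B1) and \eqref{eq:schur},
\[
cT_0\le y^TQy=1/R'_{ll}\le2/\bar r .
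\]
By (B2), any subset $I''\subset I'$ of size $2\ell+1$ supports a unit vector $w$ with $w^TQw\le Cm^3/\bar r$. Therefore
\[
cm^{-3}\bar r\le w^TR'w\le\max_{j\in I''}R'_{jj}+m\eta_1\bar r .
\]
It follows that all but at most $2\ell$ indices $j\in I'$ satisfy $R'_{jj}\ge cm^{-3}\bar r$.

\emph{Step 3: $F/T$ is small.} Since $cm>2\ell+1$, some pair $(j,l)$ from (B3) lies in $I'$ and has $R'_{ll}\ge cm^{-3}\bar r$. Multiplying \eqref{eq:schur} by $R'$ gives
\[
\Id=T\bar r\,\Id+T(P')^{-1}E'+FW'R' .
\]
We examine the $(j,l)$ entry. By (T1) and $|E'_{ll}|\le\sigma$,
\[
|\{(P')^{-1}E'\}_{jl}|\le\eta\bar r+\frac{m\eta\bar r+\sigma}{n-m}\le2\eta\bar r .
\]
On the other hand,
\[
|(W'R')_{jl}|\ge\tfrac12R'_{ll}-mn^{2/5}\eta_1\bar r\ge cm^{-3}\bar r .
\]
Hence $F/T\le Cm^3\eta$.

\emph{Step 4: conclusion.} The representation of $Q$ gives $R_{II}-P_{II}/T=-(F/T)R_{II}WP_{II}$. The diagonal of $P_{II}$ is constant, and $\|R_{II}\|_\op\le mL\bar r$. By (T3) and Step 3,
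\[
|R_{ii}-t|\le CLm^5n^{-1}\sigma\|W\|_F .
\]
This holds for at least half of the blocks containing $i$. Write $W^I$ for the matrix $W$ of the block $I$. By \eqref{eq:center},
\[
\|\diag A_\lambda\|^2\le n^{-2+o(1)}\sum_{i=1}^n\operatorname*{ave}_{I\ni i}\|W^I\|_F^2 .
\]
The sum has expectation at most $Cnm^2$. It is at most $n^{8/5}$ except with probability $n^{-3/5+o(1)}$. Then $\|\diag A_\lambda\|\le n^{-1/5+o(1)}$, which proves (b).
\end{proof}

\begin{lemma}[Leverages along the whole path]\label{lem:all}
With probability at least $1-n^{-1/20+o(1)}$,
\[
\sup_{\lambda>0}\|\diag A_\lambda\|\le n^{-1/40+o(1)} .
\]
\end{lemma}

\begin{proof}
We first construct a deterministic grid. Let $\widetilde R=\{\Id+X^TX/(n\lambda)\}^{-1}$ and $f(\lambda)=n-\tr\widetilde R$. By interlacing, $|f-\df|\le1$. Deleting the $i$th column of $X$, with $n\lambda$ held fixed, decreases $f$ by
\[
1-(\widetilde R^2)_{ii}/\widetilde R_{ii}\in[0,\,1-\widetilde R_{ii}] .
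\]
Thus $f(\lambda)$ is self-bounding, and so are its limits at $0$ and $\infty$.

The function $(\E f)^{1/2}$ is continuous and nonincreasing on $[0,\infty]$, with values in $[0,\sqrt n]$. Choose at most $\sqrt n+2$ \emph{knots}, including $0$ and $\infty$, such that it drops by at most one between consecutive knots. With overwhelming probability, $|f-\E f|\le\{1+(\E f)^{1/2}\}\log^2n$ at all knots. Then $|\df^{1/2}-(\E f)^{1/2}|\le C\log^2n$ at all knots. Consequently, if $\lambda$ lies between consecutive knots $x_-<x_+$,
\begin{equation}\label{eq:gap}
\Delta:=\df(x_-)-\df(x_+)\le C\{1+\df(\lambda)^{1/2}\}\log^4n .
\end{equation}

Around each finite positive knot $x$, add a grid on $[x/n,nx]$ of mesh $n^{-1/20}$ in $\log\lambda$. There are at most $n^{11/20+o(1)}$ points in total. With probability $1-n^{-1/20+o(1)}$, the bounds of Lemma~\ref{lem:one} hold at all of them. We work on this event together with \eqref{eq:gap}.

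Fix any $\lambda>0$, and write $\sigma,\df,\nu$ for the values at $\lambda$. If $\lambda$ is within a factor $n$ of a finite positive knot, the claim follows from Lemma~\ref{lem:path}(a). If $\sigma\le n^{-1/40}$, it follows from Lemma~\ref{lem:path}(b). We may thus assume that $\sigma>n^{-1/40}$ and $x_-<\lambda<x_+/n$.

\emph{Case 1: $\nu\ge n^{3/4}$.} We have $\sum_kh_kr_k\le2\{\df(\lambda)-\df(2\lambda)\}\le2\Delta$. By \eqref{eq:v},
\[
\df^{3/4}-1\le\min(\df,\nu)\le2v\le2\sigma^2+4\Delta .
\]
Together with \eqref{eq:gap}, this shows that either $\df\le C\log^{16}n$ or $\df^{3/4}\le4\sigma^2$. In both cases $\Delta\le n^{o(1)}(1+\sigma)^{4/3}$.

Each diagonal entry of $H_\lambda$ lies between those of $H_{x_+}$ and $H_{x_-}$. The mean diagonal entries of these matrices differ by at most $\Delta/n$. Also $\sigma_{x_\pm}\le\sigma+\sqrt\Delta$ by \eqref{eq:v}. Using $\sigma\le\sqrt n$, we get
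\begin{align*}
\sigma\|\diag A_\lambda\|
&\le\sigma_{x_-}\|\diag A_{x_-}\|+\sigma_{x_+}\|\diag A_{x_+}\|+\Delta/\sqrt n\\
&\le2Ln^{-1/20}(\sigma+\sqrt\Delta)+\Delta/\sqrt n\le n^{-1/20+o(1)}(1+\sigma).
\end{align*}
Dividing by $\sigma>n^{-1/40}$ gives the claim.

\emph{Case 2: $\nu<n^{3/4}$.} By \eqref{eq:gap}, $\nu(x_+)\le2n^{3/4}$, so $x_+$ is finite. Let $\Pi$ be the spectral projection of $K$ on $\one^\perp$ for the interval $[0,x_+]$. Since $\Pi\preceq2R_{x_+}$, Lemma~\ref{lem:one}(a) gives $\max_i\Pi_{ii}\le n^{-1/4+o(1)}$. Moreover,
\[
R_\lambda\preceq\Pi R_\lambda+n^{-1}\Id,\qquad (\Pi R_\lambda)_{ii}\le\Pi_{ii}^{1/2}\|R_\lambda e_i\| .
\]
Hence $\|\diag R_\lambda\|\le n^{-1/8+o(1)}\|R_\lambda\|_F+n^{-1/2}$. On the other hand,
\[
\|R_\lambda\|_F\le\sigma+\nu/\sqrt{n-1}\le\sigma+2\|\diag R_\lambda\| .
\]
So $\|\diag R_\lambda\|\le n^{-1/8+o(1)}\sigma+2n^{-1/2}$, and \eqref{eq:center} gives the claim.
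\end{proof}

\begin{lemma}[Row norms]\label{lem:rows}
With probability at least $1-n^{-1/20+o(1)}$, the $\alpha_k$ are not all equal and
\[
\sup_{\lambda>0}\max_i\|A_\lambda e_i\|\le n^{-1/120+o(1)} .
\]
\end{lemma}

\begin{proof}
We start with $\lambda=\infty$. Put $W=\{X^TX-(\tr\Sigma)\Id\}/\|\Sigma\|_F$ and $\widetilde A=PWP-\bar wP$, where $\bar w=\tr(PWP)/(n-1)$. If $\widetilde A\neq0$, then the $\alpha_k$ are not all equal and $A_\infty=\widetilde A/\|\widetilde A\|_F$. By Lemma~\ref{lem:qf}, $\E W_{ii}^2\le C$ and $\E(\sum_{j\ne i}W_{ij}^2)^2\le Cn^2$. So $w_*:=\max_i\|We_i\|\le2n^{4/5}$ with probability $1-O(n^{-1/5})$. We have $\|PWPe_i\|\le2w_*$ and $|\bar w|\le4w_*$, so $\|\widetilde Ae_i\|\le6w_*$.

For distinct $i,j,k,l$,
\[
(e_i-e_j)^T\widetilde A(e_k-e_l)=W_{ik}-W_{il}-W_{jk}+W_{jl}.
\]
The average of the square of this expression is a U-statistic with mean $4$ and variance $O(1/n)$. It is at most $16\|\widetilde A\|_F^2/\{n(n-1)\}$. Thus $\|\widetilde A\|_F\ge cn$ with probability $1-O(1/n)$. On the two events, $\max_i\|A_\infty e_i\|\le Cn^{-1/5}$.

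For finite $\lambda$ we control the diagonal of $A_\lambda^2$ through a second ridge value; a related device appears in \cite[Lemma~C.6]{dpr}. Let $\epsilon_n=n^{-1/40+o(1)}$ be the bound of Lemma~\ref{lem:all}, and work on the event of that lemma. Put $\theta=\sigma_\lambda/\bar r$. If $\theta\le\epsilon_n^{1/3}$, Lemma~\ref{lem:path}(b) gives the claim. Otherwise let $x_k=r_k/\bar r$ and
\[
\psi_k=\frac{(x_k-1)^2}{1+x_k}=1+x_k-\frac{4x_k}{1+x_k}.
\]
The vector $(x_k/(1+x_k))$ is a positive multiple of $(r_k(\lambda'))$, where $\lambda'=\lambda(1+1/\bar r)$. Its centered norm $\theta'$ is at most $\theta$, because $x/(1+x)$ is $1$-Lipschitz on $[0,\infty)$.

Let $\Psi$ have the eigenvectors of $K$, with eigenvalues $\psi_k$ on $\one^\perp$ and $\Psi\one=0$. Then
\[
\Psi=\bar\psi P-\theta A_\lambda+4\theta'A_{\lambda'} .
\]
Since $\psi_k\le|x_k-1|$, the mean $\bar\psi$ is at most $\theta/\sqrt{n-1}$. Therefore $\Psi_{ii}\le6\theta\epsilon_n$. Finally, $x_k\le1+\theta$ gives $\theta^2A_\lambda^2\preceq(2+\theta)\Psi$. Hence
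\[
\|A_\lambda e_i\|^2\le6\epsilon_n(1+2/\theta)\le C\epsilon_n^{2/3}.\qedhere
\]
\end{proof}

\begin{lemma}[Permutation quadratic forms]\label{lem:perm}
Let $\iota=n^{-1/121}$. Let $\mathcal A$ be a deterministic set of symmetric $n\times n$ matrices satisfying
\[
A\one=0,\quad \tr A=0,\quad \|A\|_F=1,\quad \|\diag A\|\le\iota,\quad \max_i\|Ae_i\|\le\iota .
\]
Suppose that $\mathcal A$ has Frobenius $\delta$-nets of size at most $C\delta^{-2}\log(n/\delta)$ for $0<\delta<1$. For a uniform random permutation $\pi$ and $B=(B_1,\dots,B_n)^T$, define
\[
Y^\pi_A(x,y)=\sum_{\pi_i\le nx,\ \pi_j\le ny}A_{ij},\qquad Y^B_A(x,y)=B(x)^TAB(y).
\]
The bounded Lipschitz distance between their laws in $\ell^\infty(\mathcal A\times[0,1]^2)$ is at most $n^{o(1)}\iota^{1/22}$. Moreover, $\Pbb(\sup|Y^B|>\sqrt n)=O(1/n)$.
\end{lemma}

\begin{proof}
Realize $\pi$ as the ranks of independent uniform variables $U_i$. Put $\chi_i(x)=1\{U_i\le x\}-x$ and $Y^\chi_A(x,y)=\chi(x)^TA\chi(y)$. Because $A\one=0$, we have the exact identity
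\begin{equation}\label{eq:time}
Y^\pi_A(x,y)=Y^\chi_A(U_{(\lfloor nx\rfloor)},U_{(\lfloor ny\rfloor)}),\qquad U_{(0)}=0 .
\end{equation}

\emph{Moments.} Fix $q\ge4$. Let $(f_i,g_i)$ be i.i.d.\ centered pairs with bounded $q$th moments, and let $A$ be any symmetric matrix of trace zero. By Rosenthal's inequality,
\begin{equation}\label{eq:diagpart}
\Big\|\sum_iA_{ii}f_ig_i\Big\|_{L^q}\le C_q\|\diag A\| .
\end{equation}
For the off-diagonal part, decouple and put $b_i=\sum_{j\ne i}A_{ij}g_j'$, so that $\|b_i\|_{L^q}\le C_q\|Ae_i\|$. Rosenthal's inequality, conditionally on $g'$, gives
\[
\Big\|\sum_{i\ne j}A_{ij}f_ig_j\Big\|_{L^q}\le C_q\Big\{\|f_1\|_{L^2}\|A\|_F+\Big(\sum_i\|Ae_i\|^q\Big)^{1/q}\Big\}.
\]
The last term in braces is at most $\|A\|_F$ in general, and at most $\iota^{1/2}$ for $A\in\mathcal A$. Apply these bounds to $A$, to $A-A'$, and to increments in each time variable. For $Y\in\{Y^\chi,Y^B\}$ they give $\|Y_A(x,y)\|_{L^q}\le C_q$ and
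\begin{equation}\label{eq:inc}
\|Y_A(x,y)-Y_{A'}(x',y')\|_{L^q}\le C_q(\varrho+\iota^{1/2}),
\end{equation}
where $\varrho=\|A-A'\|_F+|x-x'|^{1/2}+|y-y'|^{1/2}$.

\emph{Discretization.} Let $\mathcal N_\delta$ be the product of a $\delta$-net of $\mathcal A$ and two copies of a grid of mesh $\delta^2$ in $[0,1]$ that contains the endpoints. We use the fine net $\mathcal N_{n^{-3}}$, which has polynomially many points, and the coarse net $\mathcal N_\delta$ with $\delta=\iota^{1/22}$.

With probability $1-O(1/n)$, the following statements hold. The $U_i$ are more than $n^{-6}$ apart, and $\max_j|U_{(j)}-j/n|\le n^{-1/3}$. Each $B_i$ is bounded by $\log n$ and oscillates by at most $n^{-2}$ over intervals of length $n^{-6}$.

On this event, the arguments on the right of \eqref{eq:time} can be rounded up to the fine grid without changing the value. Rounding $A$ to the fine net costs at most $n^{-2}$. So every value of $Y^\pi$ is within $n^{-2}$ of the value of $Y^\chi$ at a fine point at $\varrho$-distance at most $C\delta$. Similarly, rounding the index of $Y^B$ to the fine net costs at most $Cn^{-1}\log n$. A union bound over the fine net now gives the stated bound on $\sup|Y^B|$.

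Apply \eqref{eq:inc} to all pairs of a fine and a coarse point at $\varrho$-distance at most $C\delta$. Since $q$ is arbitrary, the largest of these increments has expectation at most $n^{o(1)}\delta$. At a cost $n^{o(1)}\delta$ in bounded Lipschitz distance, we may therefore replace $Y^\pi$ and $Y^B$ by the values of $Y^\chi$ and $Y^B$ at the nearest coarse point. By \eqref{eq:diagpart}, deleting the diagonal terms costs a further $n^{o(1)}\iota$.

\emph{Replacement.} It remains to compare two vectors of off-diagonal forms, of dimension $N\le C\delta^{-6}\log n$. Let $\phi:\R^N\to[-1,1]$ be $1$-Lipschitz for the maximum norm. Convolve it with a smooth product density supported on $[-\delta,\delta]^N$. This changes $\phi$ by at most $\delta$ and bounds every third partial derivative by $C\delta^{-3}$.

Now replace $\chi_i$ by $B_i$, one index at a time. Given the other processes, the vector is an affine function of the $i$th process. A coordinate of its linear part that involves $A$ has third absolute moment at most $C\|Ae_i\|^3$. The processes $\chi_i$ and $B_i$ have the same mean and covariance, so the Taylor terms of order at most two cancel. The total error is at most
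\[
C\delta^{-3}N^2\sum_{(A,x,y)\in\mathcal N_\delta}\sum_i\|Ae_i\|^3\le C\delta^{-3}N^3\iota\le C\delta\log^3n .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Lemmas~\ref{lem:path}(c), \ref{lem:all} and \ref{lem:rows}, the set $\{A_\lambda:\lambda>0\}$ satisfies the hypotheses of Lemma~\ref{lem:perm} with probability $1-n^{-1/20+o(1)}$. These hypotheses do not depend on the order of the observations, so they define an event in $\calX$. Condition on $\calX$ within this event, and compute $A_\lambda$ from a fixed enumeration of the sample. The time indices of the enumerated observations then form a uniform permutation $\pi$.

Write $\kappa(s,s)^{-1/2}u_s=\sum_{l=1}^3c_l(s)1_{[0,t_l)}$. The coefficients $c_l$ are bounded and Lipschitz on $\calS_{\rm mc}(\varepsilon/2)$, and this set contains $s_n=(\lfloor nt_l\rfloor/n)_{l\le3}$. The vector $w$ with entries
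\[
w_i=n^{-1/2}\sum_lc_l(s_n)1\{\pi_i\le nt_l\}
\]
is a unit vector orthogonal to $\one$, and $Xw=\{n_1n_2/(n_1+n_2)\}^{1/2}\bm\Delta(s)$. Since $S_n=n^{-1}XPX^T$, we get $V_\lambda(s)=nw^TH_\lambda w$. Therefore
\begin{equation}\label{eq:rep}
D^*_\lambda(s)=\frac n{\sqrt2}w^TA_\lambda w=\frac1{\sqrt2}\sum_{l,l'}c_l(s_n)c_{l'}(s_n)Y^\pi_{A_\lambda}(t_l,t_{l'}).
\end{equation}

The right side is a bounded linear image of $Y^\pi$. By Lemma~\ref{lem:perm}, replacing $Y^\pi$ by $Y^B$ costs $n^{-1/2662+o(1)}$. Replacing $s_n$ by $s$ then costs $O(n^{-1/2})$. The resulting field is $2^{-1/2}\xi(s)^TA_\lambda\xi(s)$, where $\xi=(\xi_1,\dots,\xi_n)^T$. One orthogonal matrix diagonalizes all the $A_\lambda$, and the law of the process $\xi$ is orthogonally invariant. Since $\sum_ka_k=0$, this field has the conditional law of $G^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

\begin{proof}
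Given $\calX$, Rosenthal's inequality and Lemma~\ref{lem:path}(a) give, for every $q\ge2$,
\[
\|G^*_\lambda(s)\|_{L^q}\le C_q,\qquad
\|G^*_\lambda(s)-G^*_{\lambda'}(r)\|_{L^q}\le C_q\{\|s-r\|^{1/2}+|\log(\lambda/\lambda')|\}.
\]
By Kolmogorov's criterion, the conditional laws of $G^*_{\widehat\lambda}$ on $\calS$, and of $G^*$ on $\Lambda\times\calS$, are uniformly tight.

(i) By Theorem~\ref{thm:main}, we may replace $D^*_{\widehat\lambda}$ by $G^*_{\widehat\lambda}$. If $\max_k|a_k(\widehat\lambda)|\to0$ in probability, Lyapunov's theorem, applied conditionally, gives the Gaussian finite-dimensional limits. Conversely, suppose that $G^*_{\widehat\lambda}(s)$ converges to $N(0,1)$. The moment bound shows that its fourth moment tends to $3$. That moment equals
\[
3\Pbb(a\ne0)+12\,\E\sum_ka_k(\widehat\lambda)^4 .
\]
Since $\Pbb(a\ne0)\to1$, the largest weight tends to zero in probability.

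(ii) The functions $x/(x+\lambda)$ are bounded and continuous in $x\geq0$, and uniformly Lipschitz in $\log\lambda$. Hence, in probability and uniformly on $\Lambda$,
\[
\sigma_\lambda^2/(n-1)\to\operatorname{Var}\{Y/(Y+\lambda)\}>0,\qquad a(\lambda)^Ta(\lambda')\to\rho(\lambda,\lambda') .
\]
Also $|a_k(\lambda)|\le1/\sigma_\lambda\to0$. By Lyapunov's theorem and tightness, the conditional law of $G^*$ converges weakly, in probability, to the law of $G$. Theorem~\ref{thm:main} transfers this to $D^*$.

Finally, $0\le h_k(\lambda^-)-h_k(\lambda)\le1/(n-1)$. So $|\df(\lambda^-)-n\bar h(\lambda)|\le1$ and $|\sigma_{\lambda^-}-\sigma_\lambda|\le1$. Thus $|D-D^*|\le(1+|D^*|)/\sigma_{\lambda^-}$, which tends to zero in probability, uniformly on $\Lambda\times\calS$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}

\begin{proof}
(i) For each $x$, the function $y\mapsto\Pbb(y+b_n\zeta\le x)$ takes values in $[0,1]$ and is $(\log n)$-Lipschitz. So the conditional distribution function of $\Phi(D^*)+b_n\zeta$ is uniformly within $d_n\log n$ of $\widehat F$. Both functions are continuous. Hence $|\Pbb(\widehat P\le\alpha\mid\calX)-\alpha|\le d_n\log n$. Take expectations and use Theorem~\ref{thm:main} together with $d_n\le2$.

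(ii) We first show that $\Phi(G)$ has no atoms. Fix $\lambda_0\in\Lambda$, and let $\eta$ be $\int_\calS G_{\lambda_0}(r)\,dr$ scaled to unit variance. We have $\rho>0$, since it is the correlation of two strictly decreasing functions of $Y$. Also $K_0$ is continuous and nonnegative, with $K_0(s,s)=1$. Therefore $g(\lambda,s)=\E\{G_\lambda(s)\eta\}$ is continuous and positive, and $\inf g>0$.

Write $G=G^\perp+\eta g$, with $G^\perp$ independent of $\eta$. Given $G^\perp$, the value $\Phi(G)$ is strictly increasing in $\eta$. So its distribution function $F_\Phi$ is continuous. The preceding proof and P\'olya's theorem give $\sup|\widehat F-F_\Phi|\to0$ in probability. Hence $\widehat P$ converges in law to the uniform variable $1-F_\Phi\{\Phi(G)\}$.

Given $G^\perp$, the supremum $\sup_sG_\lambda(s)$ is an increasing bijection of $\R$ as a function of $\eta$. So $F_\calS$ is continuous and strictly increasing on $\R$, and the Cauchy statistic meets the conditions of (ii).
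\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Fix an even $n$ and let $p\to\infty$. The off-diagonal entries of $X^TX$ are $O_p(\sqrt p)$. Let $g_j=\|X_j\|^2$, and let $\varphi$ be the characteristic function of a squared entry. A squared entry has infinite variance, so $(1-|\varphi(t)|^2)/t^2\to\infty$ as $t\to0$. The characteristic function $|\varphi(t/\sqrt p)|^{2p}$ of $(g_1-g_2)/\sqrt p$ therefore tends to zero for $t\ne0$. Integrating it against a Gaussian density shows that $|g_1-g_2|/\sqrt p\to\infty$ in probability.

Let $\Gamma$ be the diagonal matrix with entries $g_j-\bar g$. The diagonal of $P\Gamma P$ is $(1-2/n)\diag\Gamma$, so $\|P\Gamma P\|_F/\sqrt p\to\infty$ in probability. It follows that $\Pbb(a\neq0)\to1$ and
\[
A_\infty=P\Gamma P/\|P\Gamma P\|_F+o_p(1).
\]
At $s=(0,1/2,1)$, the vector $w$ in \eqref{eq:rep} has $w_i^2=1/n$ for all $i$. Thus $w^TP\Gamma Pw=0$, and $D^*_\infty(s)\to0$ in probability.

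Choose $p_n$ so large that $a\ne0$ and $|D^*_\infty(s)|\le1/n$ with probability at least $1-1/n$. When $a\ne0$, the variable $G^*_\infty(s)$ has conditional second moment one and conditional fourth moment at most $15$. The Paley--Zygmund inequality gives $\E\{\min(1,|G^*_\infty(s)|)\mid\calX\}\ge1/60$. Taking $\Phi(f)=\min\{1,\limsup_{\lambda\to\infty}|f(\lambda,s)|\}$ in the definition of $d_n$ proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{hk} A. E. Hoerl and R. W. Kennard. Ridge regression: biased estimation for nonorthogonal problems. \emph{Technometrics} 12 (1970), 55--67.

\bibitem{chen} L. S. Chen, D. Paul, R. L. Prentice and P. Wang. A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. \emph{J. Amer. Statist. Assoc.} 106 (2011), 1345--1360.

\bibitem{li2020} H. Li, A. Aue, D. Paul, J. Peng and P. Wang. An adaptable generalization of Hotelling's $T^2$ test in high dimension. \emph{Ann. Statist.} 48 (2020), 1815--1847.

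\bibitem{lixu} H. Li and H. Xu. Adaptable high-dimensional change point detection via ridge regularization. arXiv:2605.24838, 2026.

\bibitem{zzf} P. Zhao, L. Zhou and L. Feng. Cauchy aggregation of ridge-regularized Hotelling tests for high-dimensional change-point detection. arXiv:2606.14092, 2026.

\bibitem{liuxie} Y. Liu and J. Xie. Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. \emph{J. Amer. Statist. Assoc.} 115 (2020), 393--402.

\bibitem{swf} F. Song, M. Wen and L. Feng. Elliptical regularized Hotelling tests for high-dimensional change-point detection. arXiv:2607.22162, 2026.

\bibitem{li2026} H. Li. Detecting structural changes in high-dimensional multivariate regression models. arXiv:2609.28462, 2026.

\bibitem{zf} P. Zhao and L. Feng. Adaptive ridge-regularized Hotelling change-point tests for functional data. arXiv:2607.16976, 2026.

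\bibitem{xzw} M. Xu, D. Zhang and W. B. Wu. $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244, 2014.

\bibitem{wx} R. Wang and W. Xu. An approximate randomization test for high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. arXiv:2108.01860, 2021.

\bibitem{wu} W. B. Wu. Gaussian quadratic calibration for Euclidean MOSUM under strong cross-sectional dependence. arXiv:2612.02796, 2026.

\bibitem{hajek} J. H\'ajek. Some extensions of the Wald--Wolfowitz--Noether theorem. \emph{Ann. Math. Statist.} 32 (1961), 506--523.

\bibitem{rotar} V. I. Rotar'. Limit theorems for polylinear forms. \emph{J. Multivariate Anal.} 9 (1979), 511--530.

\bibitem{ay} S. Anatolyev and P. Yaskov. Asymptotics of diagonal elements of projection matrices under many instruments/regressors. \emph{Econometric Theory} 33 (2017), 717--738.

\bibitem{dpr} H. Dang, P. Patil and A. Rinaldo. Optimal unconstrained self-distillation in ridge regression: strict improvements, precise asymptotics, and one-shot tuning. arXiv:2602.17565, 2026.

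\bibitem{rv} M. Rudelson and R. Vershynin. Delocalization of eigenvectors of random matrices with independent entries. \emph{Duke Math. J.} 164 (2015), 2507--2538.

\bibitem{bz} Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica} 18 (2008), 425--442.

\bibitem{dg} V. H. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\end{thebibliography}
\end{document}
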